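# Maximum-Hands-Off Control without Normality: An Exact Test of $L^1$ Equivalence for Regular Single-Input Plants of Full Kalman Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagahara, Quevedo and Nešić proved that maximum-hands-off controls coincide with $L^1$-optimal controls when the $L^1$ problem is normal and solvable. We replace these hypotheses by a test on the plant, for smooth single-input control-affine plants that satisfy the Kalman rank condition at every state. From Lie brackets we compute a number $M^*\in[0,\infty]$. Under a regularity assumption, which concerns only a nowhere dense set of states, the two solution sets coincide for all boundary data and all input bounds if and only if $M^*=\infty$. If the plant also satisfies a bracket condition implied by feedback linearizability, they coincide for all boundary data at the bound $M$ if and only if $M\le M^*$. Above this threshold they differ on an open set of boundary data. The test is passed by some plants that are not normal.

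## 1. Introduction

An actuator that is switched off uses no fuel and needs no communication. It is therefore natural to steer a plant with an input that is active for as short a time as possible. Nagahara, Quevedo and Nešić [1, 2] called such an input a *maximum-hands-off control*. Its cost, the $L^0$ "norm", is neither convex nor continuous, so in practice one minimizes the $L^1$ norm instead. The main theorem of [1] justifies this when the $L^1$ problem is *normal* and has a solution.

Normality is a property of the unknown optimal state and costate. For a controllable single-input linear plant it follows from nonsingularity of the state matrix [3, 2]. For a nonlinear plant, [1] offers no such test.

Later work removed normality for linear plants. Ikeda and Nagahara [4] showed that the maximum-hands-off controls are then exactly the bang-off-bang $L^1$-optimal controls, and Ikeda and Kashima [5] treated general linear systems. There is also a minimum principle for the nonlinear $L^0$ problem [6], an equivalence theorem for stochastic plants with a terminal cost [7], and a robust version under normality [8]; see the survey [9]. Singular $L^1$ extremals of nonlinear plants are studied in [10, 11, 12]. In particular, [11, 12] give conditions for the local optimality of a given singular extremal of first order. These results do not characterize the nonlinear plants for which the two problems are equivalent.

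In this article we give such a characterization, in every state dimension, for smooth single-input plants that satisfy the Kalman rank condition and are regular in the sense of Definition 4. The equivalence holds for all boundary data and all input bounds exactly when an explicit number $M^*$ is infinite. Under a further bracket condition, which holds for planar and for feedback linearizable plants, $M^*$ is the exact threshold for the input bound. For example, the equivalence always holds for the pendulum and the van der Pol oscillator. For the Rayleigh oscillator, at every bound, there is an open set of feasible boundary data with no maximum-hands-off control.

Unlike [1], we do not treat several inputs or vector fields that are only $C^1$. We do allow any final state. Thus the sufficiency statements cover the target $0$ used in [1], while the necessity statements let the target vary.

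Section 2 fixes notation, and Section 3 states the two problems. Section 4 collects facts about extremals. Section 5 states the main theorem and proves its positive half. Section 6 proves the converse. Section 7 gives examples, and Section 8 concludes.

## 2. Mathematical Preliminaries

For a measurable signal $u$ on $[0,T]$, let
$$\|u\|_{L^1}=\int_0^T|u|\,dt,\qquad \|u\|_{L^0}=\mu\{t:u(t)\ne0\},$$
where $\mu$ is Lebesgue measure. As in [4], we take no closure of this set, and we identify signals that agree almost everywhere.

For $w\in L^\infty(0,1)$, put $w^{[0]}=w$ and $w^{[j+1]}(\tau)=\int_0^\tau w^{[j]}$. Integration by parts gives
$$\int_0^1 w\,w^{[2q]}=(-1)^q\int_0^1\big(w^{[q]}\big)^2\quad\text{if } w^{[1]}(1)=\dots=w^{[q]}(1)=0. \tag{1}$$

If an absolutely continuous function is constant on a measurable set $E$, its derivative vanishes almost everywhere on $E$. We call the use of this fact *differentiating on $E$*.

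Covectors are rows. The Lie derivative along a vector field $Y$ is $L_Y$, the time-one flow of $Y$ is $\exp(Y)$, and $[Y,Z]=Z'Y-Y'Z$. The Poisson bracket of functions of $(x,p)$ is normalized by $\{pY,pZ\}=p[Y,Z]$ and $\{pY,a\}=L_Ya$ for $a=a(x)$.

## 3. Optimal Control Problems

We consider the plant
$$\dot x=f(x)+g(x)u,\qquad |u|\le M, \tag{2}$$
where $M>0$ and $f,g$ are $C^\infty$ vector fields on an open set $X\subset\mathbb R^n$. Put $g_0=g$ and $g_{j+1}=[f,g_j]$. Throughout we assume the Kalman rank condition:

**(K)** $g_0(x),\dots,g_{n-1}(x)$ are linearly independent at every $x\in X$.

Let $\theta_0,\dots,\theta_{n-1}$ be the dual covector fields, and write $\omega=\theta_0$.

*Boundary data* are triples $(x_0,x_T,T)\in X\times X\times(0,\infty)$. A measurable control with $|u|\le M$ is *admissible* if it steers $x_0$ to $x_T$ in time $T$ within $X$.

**Problem 1 (Maximum-Hands-Off Control).** Minimize $J_0(u)=\|u\|_{L^0}$ over the admissible controls.

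**Problem 2 ($L^1$-Optimal Control).** Minimize $J_1(u)=\|u\|_{L^1}$ over the admissible controls.

The solution sets are denoted by $\mathcal U_0^*$ and $\mathcal U_1^*$. Let $\mathcal B$ be the set of *bang-off-bang* controls, those with values in $\{0,\pm M\}$. The proof in [1] rests on the observation that
$$J_1(u)\le MJ_0(u),\quad\text{with equality if and only if } u\in\mathcal B. \tag{3}$$

The endpoint map $\Phi:u\mapsto x(T)$ is smooth on an open subset of $L^\infty$. Trajectories depend continuously on uniformly bounded controls in the weak\* topology. For small $T$, and $x_0$ near a given point, all trajectories of (2) stay in a compact subset of $X$. In that case Problem 2 has a solution whenever it is feasible.

## 4. Review of $L^1$-Optimal Control

A *costate* along a trajectory is a solution of $\dot p=-p(f'+ug')$. Every costate satisfies
$$p(T)\Phi'(u)w=\int_0^T (pg)\,w\,dt. \tag{4}$$
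A control is an *extremal* with *multiplier* $(p_0,p)\neq0$ if $p_0\ge0$ is a constant, $p$ is a costate, and for almost every $t$ the value $u(t)$ minimizes
$$p_0|v|+(pg)v\quad\text{over } |v|\le M. \tag{5}$$
By the minimum principle, every $u\in\mathcal U_1^*$ is an extremal. Normality in [1] means that $p_0=1$ and that $|pg|=1$ at only countably many times.

Let $0<|u_0|<M$, $\sigma=\operatorname{sgn}u_0$ and $h_0=\sigma p_0+pg$. By (5), $h_0u\le h_0v$ for every $v$ between $0$ and $\sigma M$. Hence every extremal satisfies
$$h_0\,(u-u_0)\le-\delta_0|h_0|,\qquad \delta_0=\min(|u_0|,M-|u_0|). \tag{6}$$

The minimum principle for Problem 1 has $Mp_0\mathbf 1_{v\ne0}$ in place of $p_0|v|$ [6]. This function dominates $p_0|v|$. The two agree on $\{0,\pm M\}$, where (5) attains its minimum, and nowhere else if $p_0>0$. Consequently:

**(E)** Every $u\in\mathcal U_0^*$ is an extremal. If $u\notin\mathcal B$, it has a multiplier with $p_0=0$.

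Now fix a constant $c$ and an open set $O\subset X$. Put $h_0=c+pg$ and $h_j=pg_j$ for $j\ge1$. Along a state and costate,
$$\dot h_j=h_{j+1}+u\{h_0,h_j\}. \tag{7}$$
Let $\mathcal I_j$ be the ideal generated by $h_0,\dots,h_j$ in $C^\infty(O\times\mathbb R^n)$. For $j\le n-1$, expanding a vector field $Y$ in the frame (K) shows that $pY\in\mathcal I_j$ is equivalent to

- $Y\in\operatorname{span}(g_0,\dots,g_j)$ on $O$, if $c=0$;
- $Y\in\operatorname{span}(g_1,\dots,g_j)$ on $O$, if $c\ne0$.

The next lemma is standard in the theory of singular extremals; compare [13].

**Lemma 3.** *Suppose $\{h_0,h_j\}\in\mathcal I_j$ for all $j<r$. Then $\{h_i,h_j\}\in\mathcal I_{i+j}$ for $i+j<r$, and*
$$\{h_i,h_{r-i}\}\equiv(-1)^i\{h_0,h_r\}\pmod{\mathcal I_r}.$$
*If $r$ is even, then $\{h_0,h_r\}\in\mathcal I_r$.*

**Proof.** We have $\{pf,h_j\}=h_{j+1}$, so $\{pf,\mathcal I_j\}\subset\mathcal I_{j+1}$. The Jacobi identity gives
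$$\{h_{i+1},h_j\}+\{h_i,h_{j+1}\}=\{pf,\{h_i,h_j\}\}.$$
The first two claims follow by induction on $i+j$. For the last, take $i=r/2$. $\Box$

## 5. Maximum-Hands-Off Control and $L^1$-Optimal Control

We use two bracket conditions, each required at every point of $X$:

**(A)** $[g,g_j]\in\operatorname{span}(g_0,g_1,\dots,g_j)$ for $1\le j\le n-2$.

**(B)** $[g,g_j]\in\operatorname{span}(g_1,\dots,g_j)$ for $1\le j\le n-2$.

Condition (B) implies (A), and both are void for $n\le2$. Conditions of type (A) come from the bang-bang theorems of Krener [14] and Sussmann [15]. Feedback linearizable plants satisfy (A), because the spans in (A) are then involutive [16, Ch. 4].

Define functions on $X$ by
$$a_0=\omega g_n,\qquad b_0=\omega[g,g_{n-1}],\qquad a_{k+1}=L_fa_k,\qquad b_{k+1}=L_ga_k .$$
Let $Z_k$ be the set of $x$ such that, for all $j<k$, $a_j(x)=0$ and $b_j$ vanishes near $x$. Thus $Z_0=X$.

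**Definition 4.** A state $x$ is

- *transient* if, for some $k$, $x\in Z_k$ and $b_k(x)=0\ne a_k(x)$;
- *critical of degree $k$* if $x\in Z_k$ and $b_k(x)\ne0$;
- *flat* if $a_0$ and $b_0$ vanish near $x$;
- *exceptional* otherwise.

The plant is *regular* if, along every trajectory, $u(t)=0$ for almost every $t$ at which $x(t)$ is exceptional.

Exceptional states lie on the boundary of the closed set $\{a_0=b_0=0\}$, so they form a nowhere dense set. The plant is regular if there are none. It is also regular if there are countably many and $f+vg\ne0$ at each of them for all $v\neq0$. This follows by differentiating $x(t)$ on its level sets.

**Lemma 5.** *Assume (B), and let $x$ be critical of degree $k$. Then $k\le n$ and $n+k$ is even. With $c=-1$ and $r=n+k-1$, we have near $x$*
$$\{h_0,h_j\}\in\mathcal I_j\ \ (j<r),\qquad \{h_0,h_r\}\equiv b_k \ (\mathrm{mod}\ \mathcal I_r),\qquad h_{n+l}\equiv a_l\ (\mathrm{mod}\ \mathcal I_{n+l-1})\ \ (l\ge0).$$

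**Proof.** Since $p=\omega+\sum_{j<n}h_j\theta_j$, we have $h_n\equiv a_0$ and $\{h_0,h_{n-1}\}\equiv b_0$ modulo $\mathcal I_{n-1}$. Applying $\{pf,\cdot\}$ repeatedly gives the third relation.

The first relation holds for $j\le n-2$ by (B). Suppose it holds for $j\le n+l-2$, where $l\ge1$. Then $\{h_0,\cdot\}$ preserves $\mathcal I_{n+l-2}$, so
$$\{h_0,h_{n+l-1}\}\equiv L_ga_{l-1}=b_l\pmod{\mathcal I_{n+l-2}}.$$
Since $b_0,\dots,b_{k-1}$ vanish near $x$, induction gives the first two relations.

At $(x,\omega(x))$ the functions $h_0,\dots,h_r$ vanish and $b_k$ does not. So $r$ is odd by Lemma 3. Finally, if $k\ge1$, the output $a_0$ has relative degree $k$ at $x$, and a relative degree is at most $n$ [16, Sec. 4.1]. $\Box$

**Definition 6.** A critical state $x$ of degree $k$ of a plant satisfying (B) is *sticky* if
$$(-1)^{(n+k)/2}a_k(x)>0 .$$
Its *level* is $|a_k(x)/b_k(x)|$. Put $M^*=0$ if (B) fails or there is a flat state. Otherwise let $M^*$ be the infimum of the levels of the sticky states, with $\inf\emptyset=\infty$.

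**Theorem 7.** *Assume (K).*

1. *If (A) holds, then for every $M$ and all boundary data, $M\inf J_0=\inf J_1$ and $\mathcal U_0^*=\mathcal U_1^*\cap\mathcal B$.*
2. *If the plant is regular and $M\le M^*$, then $\mathcal U_0^*=\mathcal U_1^*\subset\mathcal B$ for all boundary data.*
3. *If (A) holds and $M>M^*$, then $\mathcal U_0^*\ne\mathcal U_1^*$ on a nonempty open set of boundary data. If there is no flat state, this set can be chosen so that $\mathcal U_0^*=\emptyset\ne\mathcal U_1^*$ on it.*
4. *If (A) fails, then for every sufficiently large $M$ there are boundary data with $\mathcal U_0^*\ne\mathcal U_1^*$.*

Only part 2 uses regularity. Parts 2–4 give the characterization at once.

**Corollary 8.** *For a regular plant satisfying (K), $\mathcal U_0^*=\mathcal U_1^*$ for all bounds and all boundary data if and only if (B) holds and no state is flat or sticky. If the plant also satisfies (A), then for a given $M$ the equality holds for all boundary data if and only if $M\le M^*$.*

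We prove parts 1 and 2 here, starting with a controllability lemma.

**Lemma 9.** *Assume (A), and let $E\subset[0,T]$ have positive measure. Along any trajectory, a costate with $pg=0$ on $E$ is zero, and $\Phi'(u)$ maps $L^\infty(E)$ onto $\mathbb R^n$. If a constant control $u_0\in(-M,M)$ is admissible for some boundary data, then all nearby data have an admissible control with values near $u_0$.*

**Proof.** Differentiating on $E$, with (7) and (A), gives $pg_j=0$ almost everywhere on $E$ for $j=0,\dots,n-1$. So $p=0$ by (K). Surjectivity follows from (4). For the last claim, rescale time to $[0,1]$ and apply the implicit function theorem with the data as parameters. $\Box$

**Proof of Theorem 7, part 1.** This part extends the linear result of [4]. The argument is the classical one for excluding a relaxation gap; compare Warga [17].

Let $u\notin\mathcal B$ be admissible. There are $\sigma=\pm1$ and $\delta>0$ such that
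$$E=\{t:\delta\le\sigma u(t)\le M-\delta\} \tag{8}$$
has positive measure. By Lemma 9, choose $w_i\in L^\infty(E)$ with $\Phi'(u)w_i=e_i$, and put $u^s=u+\sum_i s_iw_i$. For small $\rho$ and $|s|\le\rho$, we have $|u^s|\le M$ and $|\Phi(u^s)-x_T-s|\le\rho/2$.

Divide $[0,T]$ into $N$ equal intervals. On each, let $v^s$ take the values $M,-M,0$ in this order, so that its positive and negative parts have the same integrals as those of $u^s$. Then $v^s\in\mathcal B$, $J_1(v^s)=J_1(u^s)$, and $s\mapsto v^s$ is continuous into $L^1$. The primitive of $v^s-u^s$ is bounded by $2MT/N$. So for large $N$ we have $|\Phi(v^s)-\Phi(u^s)|\le\rho/2$ for all $|s|\le\rho$.

By Brouwer's theorem, $s\mapsto s-\Phi(v^s)+x_T$ has a fixed point in this ball. The corresponding $v^s$ is admissible, and $MJ_0(v^s)=J_1(u)+O(\rho)$. With (3), this proves $M\inf J_0=\inf J_1$. The identity for $\mathcal U_0^*$ then follows from (3). $\Box$

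**Proof of Theorem 7, part 2.** Since $M^*>0$, (B) holds and there is no flat state. By part 1, it suffices to show $\mathcal U_1^*\subset\mathcal B$. Suppose $u\in\mathcal U_1^*\setminus\mathcal B$, and take $E$ as in (8).

*Step 1: the state is critical almost everywhere on $E$.* By (5), $pg=-\sigma p_0$ almost everywhere on $E$, so $p_0>0$ by Lemma 9. Replace $p$ by the costate $-\sigma p/p_0$ and take $c=-1$. Then $h_0=0$ almost everywhere on $E$. Differentiating on $E$ and using (B), we get $h_0=\dots=h_{n-1}=0$, that is, $p=\omega(x)$. One more differentiation gives $a_0+ub_0=0$ almost everywhere on $E$.

For $k\ge1$, $a_{k-1}(x(t))$ vanishes on $\{t:x(t)\in Z_k\}$. Hence $a_k+ub_k=0$ almost everywhere on that set. So $x(t)$ is not transient for almost every $t\in E$. By regularity it is critical.

We may therefore fix a density point $t_0<T$ of $E$ such that $x(t_0)$ is critical of some degree $k$, $p(t_0)=\omega(x(t_0))$, and
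$$a_k(x(t_0))+u(t_0)\,\gamma=0,\qquad \gamma=b_k(x(t_0))\ne0,\qquad 0<\sigma u(t_0)<M. \tag{9}$$
Put $2q=n+k$ and $r=2q-1$. By Lemma 5, $h_0,\dots,h_r$ vanish at $t_0$.

*Step 2: the second variation.* We need the generalized Legendre–Clebsch sign condition (see [18]). Since $E$ may contain no interval, we derive it directly.

Let $w\in L^\infty(E)$ satisfy $\Phi'(u)w=0$. By Lemma 9, there is a smooth curve of admissible controls $u+sw+\frac12s^2w_2+o(s^2)$ in $u+L^\infty(E)$. Since $pg=1$ on $E$, (4) gives
$$\int w=0,\qquad \int w_2=p(T)\Phi'(u)w_2=-p(T)\Phi''(u)[w,w].$$
Along this curve, $J_1$ equals $\sigma$ times the integral of the control, plus a constant. Optimality therefore gives $\sigma\,p(T)\Phi''(u)[w,w]\le0$.

Let $(x^s,p^s)$ be the state and costate for the control $u+sw$, with the initial values of $(x,p)$. Put $\eta_j=\partial_sh_j(x^s,p^s)|_{s=0}$. Differentiating (4) in $s$, and using $\Phi'(u)w=0$, gives $p(T)\Phi''(u)[w,w]=\int w\eta_0$. Thus
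$$\sigma\int_0^T w\,\eta_0\,dt\le0. \tag{10}$$

*Step 3: localization.* Write $t=t_0+\varepsilon\tau$ with $\tau\in[0,1]$. Take
$$w(t)=\tilde w(\tau)=\mathbf 1_E(t)P_\varepsilon(\tau)$$
on this interval and $w=0$ elsewhere. Here $P_\varepsilon$ is a polynomial of degree at most $n+q$ with $\max_{[0,1]}|P_\varepsilon|=1$. We choose it to satisfy the $n+q$ homogeneous linear conditions
$$\Phi'(u)w=0,\qquad \tilde w^{[1]}(1)=\dots=\tilde w^{[q]}(1)=0.$$
Since $t_0$ is a density point, $\tilde w$ converges in $L^2$ to a nonzero polynomial $P$ along a sequence $\varepsilon\to0$.

By Lemma 5, on this interval (7) reads $\dot h_j=h_{j+1}+u\sum_{i\le j}c_{ji}h_i$ for $j<r$, with smooth $c_{ji}$. Also $\dot h_r$ is bounded. Gronwall's inequality for the functions $\varepsilon^{j-2q}h_j$ of $\tau$ gives $h_j=O(\varepsilon^{2q-j})$ for $j\le r$.

We have $\partial_s(x^s,p^s)=O(\varepsilon)$ on the interval. So differentiating (7) in $s$ gives
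$$\dot\eta_j=\eta_{j+1}+O\Big(\sum_{i\le j}|\eta_i|\Big)+O(\varepsilon^{2q-j})\quad(j<r),\qquad \dot\eta_r=\gamma w+O(\varepsilon),$$
with $\eta_j(t_0)=0$. The same rescaling yields $\eta_0=\varepsilon^{2q}\big(\gamma\tilde w^{[2q]}+O(\varepsilon)\big)$. By (1),
$$\varepsilon^{-2q-1}\int w\,\eta_0\,dt\longrightarrow(-1)^q\gamma\int_0^1\big(P^{[q]}\big)^2 .$$
Hence (10) gives $\sigma(-1)^q\gamma<0$. By (9), $x(t_0)$ is sticky, with level $|u(t_0)|<M\le M^*$. This contradicts the definition of $M^*$. $\Box$

## 6. Failure of the Equivalence

To prove the converse, we show that on short horizons certain extremals must contain a singular interval. Our first lemma says that a small switching function with the appropriate sign property vanishes on an interval. This is the finite-time arrival familiar from Fuller's problem [19]. The proof is an energy argument in the spirit of Bernis [20].

**Lemma 10.** *Let $q\ge1$, $(-1)^q\beta>0$ and $\delta_0>0$. Consider a sequence of Lipschitz functions $y=(y_0,\dots,y_{2q-1})$ and uniformly bounded measurable functions $w$ on $[0,1]$. Suppose that $y\to0$ uniformly and that, uniformly almost everywhere,*
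$$y_j'=y_{j+1}+O\Big(\sum_{i\le j}|y_i|\Big)\ \ (j<2q-1),\qquad y_{2q-1}'=\beta w+o(1),\qquad y_0w\le-\delta_0|y_0| .$$
*Then eventually $y=0$ on $[\frac13,\frac23]$. In particular, $w\to0$ in $L^\infty(\frac13,\frac23)$.*

**Proof.** Below, $c$ and $C$ are positive constants independent of the index of the sequence, which is taken large. Put
$$N=\max_j|y_j|^{1/(2q-j)},\qquad V=\sum_{j<q}(-1)^{q+j}y_j\,y_{2q-1-j}.$$
Then $N\to0$ uniformly and $|V|\le qN^{2q+1}$. The derivative of $V$ telescopes:
$$V'=(-1)^qy_0\,y_{2q-1}'-y_q^2+O(N^{2q+1})\le-c|y_0|+CN^{2q+1}. \tag{11}$$

Suppose $\rho=N(t)>0$, and put $Y_j(s)=\rho^{j-2q}y_j(t+\rho s)$. Then $\max_j|Y_j(0)|=1$, $Y_j'=Y_{j+1}+O(\rho|Y|)$ for $j<2q-1$, and $Y_{2q-1}'$ is bounded. So there is a constant $\nu>0$ such that
$$\rho/2\le N\le2\rho\quad\text{on }[t,t+\nu\rho]\cap[0,1]. \tag{12}$$
If $t+\nu\rho\le1$, we also have $\int_0^\nu|Y_0|\ge c$. Otherwise the Arzelà–Ascoli theorem would give a limit with $Y_0\equiv0$, $Y_j'=Y_{j+1}$ and $Y(0)\ne0$, which is impossible.

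By (11), $V(t+\nu\rho)\le V(t)-c\rho^{2q+1}$. Let $W$ be the real $(2q+1)$-th root of $V$. Since $|W|\le CN$, it follows that
$$W(t+\nu\rho)\le W(t)-c\,\nu\rho. \tag{13}$$

Now let $N>0$ on $[t_1,t_2]$. Starting from $t_1$, take steps $t\mapsto t+\nu N(t)$ until the next step would pass $t_2$. This stops after finitely many steps, at a point $t'$. Summing (13) gives $t'-t_1\le C(N(t_1)+N(t'))$. Moreover $t_2-t'\le\nu N(t')$, and $N(t')\le2N(t_2)$ by (12). Therefore
$$t_2-t_1\le C\big(N(t_1)+N(t_2)\big).$$
By continuity, this also holds if $N>0$ only on $(t_1,t_2)$. So every component of $\{N>0\}$ contains $0$ or $1$ and has length at most $2C\max N$. This is eventually less than $\frac13$. $\Box$

The second lemma describes short-time endpoints in weighted coordinates, as in the graded approximations of [21]. Fix $x_*\in X$ and $|u_0|<M$. For $x_0$ near $x_*$ and small $T$, let $\bar x$ be the endpoint of the constant control $u_0$. To a control $u$ we associate
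$$w(\tau)=u(T\tau)-u_0,\qquad \tau\in[0,1].$$

**Lemma 11.** *Let $r\le n-1$, and suppose $[g,g_j]\in\operatorname{span}(g_0,\dots,g_j)$ for $j<r$. For $0\le j<n$, put $m_j=\min(j+1,r+\frac32)$ and $G_j=T^{m_j}g_j$. On the cube $Q=\{s:\max_j|s_j|<2M+1\}$ define*
$$\Psi(s)=\exp\Big(\sum_js_jG_j\Big)\bar x .$$
*As $T\to0$, the following hold uniformly in $x_0$, $s$ and $u$.*

*(a) $\Psi$ is a diffeomorphism onto its image, and $\partial_{s_j}\Psi=G_j+\sum_lo(1)G_l$.*

*(b) Every control with $|u|\le M$ has endpoint $\Psi(s)$, where $s_j=(-1)^jw^{[j+1]}(1)+o(1)$ for $j\le r$ and $s_j=o(1)$ for $j>r$.*

**Proof.** (a) By (K), $\Psi$ is a rescaling of a local diffeomorphism. If $i+j<r$, Lemma 3 with $c=0$ gives $[g_i,g_j]\in\operatorname{span}(g_0,\dots,g_{i+j})$. If $i+j\ge r$, then $m_i+m_j\ge r+2$. In both cases $[G_i,G_j]=\sum_lo(1)G_l$.

Put $G=\sum_i s_iG_i$ and write $\partial_{s_j}\exp(tG)\bar x=\sum_l\xi_l(t)G_l$. The variational equation is
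$$\sum_l\dot\xi_lG_l+\sum_l\xi_l[G,G_l]=G_j,\qquad \xi(0)=0 .$$
Gronwall's inequality gives (a).

(b) For $\lambda\in[0,1]$, let $x^\lambda$ be the trajectory of $u^\lambda=u_0+\lambda(u-u_0)$. Write $\partial_\lambda x^\lambda(T\tau)=\sum_l\xi_l(\tau)G_l$. Then
$$\sum_l\xi_l'G_l+\sum_l\xi_l\,T\big([f,G_l]+u^\lambda[g,G_l]\big)=wG_0,\qquad\xi(0)=0.$$
The field multiplying $\xi_l$ in the second sum is $G_{l+1}+\sum_io(1)G_i$ for $l<r$, and $\sum_io(1)G_i$ for $l\ge r$. Hence $\xi_l=(-1)^lw^{[l+1]}+o(1)$ for $l\le r$, and $\xi_l=o(1)$ for $l>r$.

By (a), the curve $\lambda\mapsto x^\lambda(T)$ has velocity $\xi(1)+o(1)$ in the coordinates $s$. It starts at $s=0$, and it stays in $Q$ because $|w|\le2M$. Integration in $\lambda$ gives (b). $\Box$

**Proof of Theorem 7, part 3.** Since $M>M^*$, one of three cases occurs.

*Case 0: (B) holds and there is a flat state $x_*$.* Near $x_*$, for $j<n$,
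$$(L_f\omega)g_j=-\omega g_{j+1}=0,\qquad (L_g\omega)g_j=-\omega[g,g_j]=0 .$$
So $L_f\omega=L_g\omega=0$, and hence $L_{g_j}\omega=0$ for all $j$. Since $\omega g_j$ is constant for $j<n$, Cartan's formula gives $d\omega=0$, and then $d(\omega f)=0$. Locally, therefore, $\omega=d\phi$ and $\frac{d}{dt}\phi(x)=u+\text{const}$.

For small $T$ and $x_0$ near $x_*$, the integral $\int u$ is thus fixed by the boundary data. So every nonnegative admissible control is $L^1$-optimal. By Lemma 9 with $u_0=M/2$, there is an open set of data for which $\mathcal U_1^*\not\subset\mathcal B$. Part 1 gives $\mathcal U_0^*\ne\mathcal U_1^*$ there.

In the other two cases we choose $x_*$, $q\le n$, $\gamma\ne0$ and $u_0$ with
$$0<|u_0|<M,\qquad(-1)^q\gamma u_0<0. \tag{14}$$

*Case 1: (B) fails.* By (A), there is a least $j\le n-2$ with $\omega[g,g_j]\not\equiv0$. It is odd by Lemma 3; call it $2q-1$. Choose $x_*$ with $\gamma=\omega[g,g_{2q-1}](x_*)\ne0$, and any $u_0$ satisfying (14).

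*Case 2: (B) holds and there is a sticky state $x_*$ of level less than $M$.* Let $k$ be its degree. Put $2q=n+k$, $\gamma=b_k(x_*)$ and $u_0=-a_k(x_*)/\gamma$.

In both cases put $\sigma=\operatorname{sgn}u_0$ and $\beta=-\sigma\gamma$, so that $(-1)^q\beta>0$.

*Claim. If $T$ is small, $|x_0-x_*|<T^{2n+1}$ and $|x_T-\bar x|<T^{2n+1}$, then no admissible extremal lies in $\mathcal B$ or has a multiplier with $p_0=0$.*

By (E), the claim gives $\mathcal U_0^*=\emptyset$ on this open set of data. By Lemma 9, a nonempty open subset is feasible, and there $\mathcal U_1^*\ne\emptyset$. So it remains to prove the claim. Suppose it fails along a sequence of extremals with $T\to0$.

Take $c=\sigma p_0$, so that $p=-\sigma p_0\,\omega+\sum_{j<n}h_j\theta_j$. By (7) and (A),
$$\begin{aligned}\dot h_j&=h_{j+1}-\sigma p_0\,u\,\omega[g,g_j]+O\Big(\sum_{i\le j}|h_i|\Big)\qquad(j\le n-2),\\ \dot h_{n-1}&=-\sigma p_0(a_0+ub_0)+O\Big(\sum_{i<n}|h_i|\Big).\end{aligned}$$
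The constants do not depend on the multiplier. Let $d=\max(n,2q)$, and define $z_0,\dots,z_{d-1}$ as follows.

- In Case 1, $z_{2q}=h_{2q}+p_0\beta u_0$, and $z_j=h_j$ otherwise.
- In Case 2, $z_j=h_j$ for $j<n$, and $z_{n+l}=-\sigma p_0a_l(x)$ for $l<k$.

Put $y_j(\tau)=T^{j-2q}z_j(T\tau)$ and $y_d=0$. Since $x(t)=x_*+O(T)$, in both cases
$$\begin{aligned}y_j'&=y_{j+1}+O\Big(T\sum_{i\le j}|y_i|\Big)&&(j<2q-1),\\ y_{2q-1}'&=y_{2q}+p_0\beta w+O\big(T(p_0+|y|)\big),\\ y_j'&=y_{j+1}+O\big(T(p_0+|y|)\big)&&(2q\le j<d).\end{aligned} \tag{15}$$

Scale each multiplier so that $p_0+\sum_{j<n}|y_j(0)|=1$. For $j\ge n$ we have $y_j(0)=O(T)$, because $a_l(x_*)=0$ for $l<k$ and $|x_0-x_*|<T^{2n+1}$. Along a subsequence, $p_0\to\bar p_0$, $w\to\bar w$ weakly\*, and $y\to\bar y$ uniformly. By (15),
$$\bar y_0=P+\bar p_0\beta\,\bar w^{[2q]},\qquad P(\tau)=\sum_{j<n}\bar y_j(0)\frac{\tau^j}{j!}.$$

Apply Lemma 11 with $r=n-1$. The condition on $x_T$ gives $\Psi^{-1}(x_T)\to0$, so $\bar w^{[j]}(1)=0$ for $1\le j\le n$. In particular $\int P\bar w=0$. By (1) and (6),
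$$\bar p_0|\beta|\int_0^1\big(\bar w^{[q]}\big)^2=\int_0^1\bar y_0\bar w\le-\delta_0\int_0^1|\bar y_0| .$$
Hence $\bar y_0=0$ and $\bar p_0\bar w=0$. It follows that $P=0$, $\bar p_0=1$ and $\bar y=0$.

Now (6) and (15) show that Lemma 10 applies to $(y_0,\dots,y_{2q-1})$. So $u=u_0+o(1)$ on $[T/3,2T/3]$. Eventually, then, $u\notin\mathcal B$ and $p_0>0$, a contradiction. $\Box$

**Proof of Theorem 7, part 4.** Without (A), we control the multiplier through a terminal cost. We construct an $L^1$-optimal control that is not bang-off-bang and vanishes on an interval.

*Step 1: a covector field.* Since (A) fails, so does (B). Let $r\le n-2$ be the first index at which (B) fails. By Lemma 3, $r=2q-1$ for some $q$. At some state $x_*$ we have $[g,g_r]=\sum_ic_ig_i$, where $c_0,c_{r+1},\dots,c_{n-1}$ are not all zero. Choose constants $\ell_{r+1},\dots,\ell_{n-1}$ with
$$(-1)^q\ell_{r+1}>0,\qquad\gamma=c_0+\sum_{i>r}\ell_ic_i\ne0 .$$
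Put
$$u_0=-\ell_{r+1}/\gamma,\qquad\sigma=\operatorname{sgn}u_0,\qquad\beta=-\sigma\gamma,\qquad\pi=-\sigma\Big(\omega+\sum_{i>r}\ell_i\theta_i\Big).$$
Then $(-1)^q\beta>0$, and for every $v$,
$$\pi g_{r+1}+v\,\pi[g,g_r]=\beta(v-u_0)\quad\text{at }x_*. \tag{16}$$
Fix any $M>|u_0|$. Take $x_0=x_*$ and $c=\sigma$, and use the chart of Lemma 11 with this $r$.

*Step 2: the terminal cost.* The functions $h_0,\dots,h_r$ vanish on the graph of $\pi$. For $i,j<n$ we have $d\pi(g_i,g_j)=-\pi[g_i,g_j]$. By Lemma 3, this is zero for $i+j<r$, and it equals $-(-1)^i\beta$ at $x_*$ for $i+j=r$. For $i+j>r$ we have $m_i+m_j>r+2$. Therefore, by Lemma 11(a), the 1-form
$$\alpha=T^{-r-2}\Psi^*\pi+\beta\sum_{i<q}(-1)^is_i\,ds_{r-i}$$
satisfies $d\alpha=o(1)$ uniformly on $Q$. The homotopy formula of the Poincaré lemma gives a smooth function $\chi$ with $d\chi=\alpha+o(1)$. For $\varepsilon\in(0,1]$, put
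$$\psi=T^{r+2}(\chi+\sigma\varepsilon s_0)\circ\Psi^{-1}.$$

Let $u$ minimize $J_1(u)+\psi(x(T))$ over $|u|\le M$, with free endpoint. A minimizer exists by weak\* compactness and Lemma 11(b). It is $L^1$-optimal for its own endpoint, and it is an extremal with $p_0=1$ and $p(T)=d\psi(x(T))$.

*Step 3: the shape of $u$.* Put $y_j(\tau)=T^{j-2q}h_j(T\tau)$ for $j\le r$. For these $j$ we have $h_j=(p-\pi)g_j$. Lemma 11 gives, uniformly in $\varepsilon$,
$$\begin{gathered}y_0(1)=\sigma\varepsilon+o(1),\qquad y_j(1)=o(1)\quad(0<j<q),\\ y_{r-i}(1)=\beta w^{[i+1]}(1)+o(1)\quad(0\le i<q).\end{gathered} \tag{17}$$
Let $\varepsilon\to0$ with $T$, slowly enough that $\sigma y_0(1)>0$. Then $|pg|<1$ at time $T$, so $u=0$ on a final interval by (5).

For every $j<n$ we have $(p-\pi)g_j=O(T^{r+2-m_j})=o(1)$ at time $T$. So $p(t)\to\pi(x_*)$ uniformly. By (7), (16) and the minimality of $r$,
$$y_j'=y_{j+1}+O\Big(T\sum_{i\le j}|y_i|\Big)\quad(j<r),\qquad y_r'=\beta w+o(1).$$
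Integrating backward from (17) gives $y_{r-i}=\beta w^{[i+1]}+o(1)$ for $i<q$. In particular $y_q=\beta w^{[q]}+o(1)$. By (6) and $q$ integrations by parts,
$$0\ge\int_0^1y_0w=|\beta|\int_0^1\big(w^{[q]}\big)^2+o(1).$$
Hence $w\to0$ weakly\*, and $y\to0$ uniformly. By Lemma 10, $u\notin\mathcal B$ for small $T$.

*Step 4: $u$ is not a maximum-hands-off control.* Otherwise, by (E), it has a multiplier $(0,\tilde p)$. On the final interval $u=0$, so (5) forces $\tilde pg=0$ there. Differentiating gives $\tilde pg_j=0$ for all $j$. Then $\tilde p=0$ by (K), a contradiction. $\Box$

## 7. Examples

**Linear plants.** For a controllable plant $\dot x=Ax+bu$, (B) holds and $b_0=0$. The Cayley–Hamilton theorem gives $a_0=-\det A$. All states are transient if $\det A\ne0$, and all are flat otherwise. Corollary 8 thus reduces to the classical condition $\det A\ne0$.

**A family in every dimension.** Consider
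$$\dot x_j=x_{j+1}+\phi_j(x_1)\quad(j<n),\qquad\dot x_n=u-\kappa(x_1), \tag{18}$$
where $\kappa''\ne0$ at the zeros of $\kappa'$. Here $g_j=(-1)^je_{n-j}$ for $j<n$, so (K) and (B) hold and $\omega=dx_n$. We find
$$a_0=(-1)^{n+1}\kappa',\qquad b_0=\dots=b_{n-1}=0,\qquad b_n=(-1)^{n+1}\kappa''.$$
The states with $\kappa'=0$ and $f=-\kappa g$ are critical of degree $n$, and $a_n=(-1)^n\kappa\kappa''$ there. All other states are transient. So the plant is regular, and
$$M^*=\inf\{|\kappa(y)|:\ \kappa'(y)=0,\ \kappa(y)\kappa''(y)>0\}.$$
The following plants have the form (18) with $x_1=y$.

| Plant | $M^*$ |
|---|---|
| Pendulum, $\ddot y+\sin y=u$ | $\infty$ |
| Van der Pol oscillator, $\ddot y+(y^2-1)\dot y+y=u$ | $\infty$ |
| Duffing oscillator, $\ddot y+y^3\pm y=u$ | $\infty$ |
| Flexible joint, $\ddot y+\sin y=z-y,\ \ \ddot z+z-y=u$ | $\infty$ |
| Pendulum with spring, $\ddot y+y+2\sin y=u$ | $4\pi/3-\sqrt3$ |

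For the last plant, the two problems always have the same solutions when $M\le4\pi/3-\sqrt3$. For any larger $M$, Problem 1 has no solution on an open set of feasible data.

**Nonlinear damping.** For $\ddot y+D(\dot y)+y=u$ we have $\omega=(D',1)$, $b_0=D''$ and $a_0=-1-D''(D+y)$. No state is flat or exceptional. If $D''\ne0$ somewhere, varying $y$ gives sticky states of arbitrarily small level. So $M^*=0$ unless $D$ is affine. This covers the Rayleigh oscillator, where $D(v)=v^3/3-v$.

**Equivalence without normality.** Consider $y\ddot y=u$ on $\{y>0\}$. Then $\omega=(-\dot y,y)$, $a_0=0$ and $b_0=-2/y^2$. Every state is critical and none is sticky, so the two problems are always equivalent.

Let $u^*$ equal $-M$ on $[0,t_1]\cup[t_2,T]$ and $0$ in between, where $0<t_1<t_2<T$. Let $y^*>0$ be its trajectory, and $v$ the velocity on $[t_1,t_2]$. For any control with the same boundary data,
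$$J_1(u)\ge-\int_0^Tu\,dt=\text{const}+\int_0^T(\dot y-v)^2dt,$$
with equality for $u^*$. We have $\ddot y\ge-M/y$, and the right side increases with $y$. Comparison forward and backward in time gives $\dot y\ge\dot y^*\ge v$ on $[0,t_1]$ and $\dot y\le\dot y^*\le v$ on $[t_2,T]$. So $u^*$ is $L^1$-optimal.

For any multiplier, write $p=(p_1,p_2)$. The function $y^*(pg-p_0)=p_2-p_0y^*$ is affine on $[t_1,t_2]$ and vanishes at both ends. Hence $[t_1,t_2]$ is a singular interval, and the theorem of [1] does not apply.

**Regularity cannot be omitted.** For $\ddot y+1+y^4=u$, the states with $y=0$ are exceptional and the others are transient. So $M^*=\infty$. Every control from the origin to itself satisfies $J_1(u)\ge\int(1+y^4)\,dt$, so $u\equiv1$ is $L^1$-optimal. For $M>1$ it is not a maximum-hands-off control, by part 1 of Theorem 7.

## 8. Conclusion

For regular single-input plants that satisfy the Kalman rank condition, the equivalence of maximum-hands-off and $L^1$-optimal control at all bounds and boundary data is decided by $f$ and $g$ through an explicit test. Neither normality nor solvability needs to be assumed. Under condition (A), the equivalence holds for all boundary data up to the bound $M^*$ and fails on an open set of data beyond it. We have not settled the case of several inputs, the case of plants that are not regular, or the exact threshold when (A) fails.
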